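\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\clm}{\mathsf{clm}}
\newcommand{\msg}{\mathsf{msg}}

\begin{document}

\title{Representation versus Evaluation Complexity\\ of Revenue Maximization}
\author{Claude}
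\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution of valuations with a short description has an optimal auction with a short description, since one can simply name the distribution. We ask whether some short description of a good auction can also be evaluated efficiently. For a unit-demand buyer with values in $[1,H]$, a single price earns an $\Omega(1/\log H)$ fraction of the optimal revenue. We prove that every auction representation language that improves on this by a factor $(\log H)^{\gamma}$, for any $\gamma>0$, is $\PSPACE$-hard to evaluate under polynomial-size circuit reductions. This holds even if the item values form an explicitly given Markov chain. Conversely, polynomial space suffices for a $1-\eps$ fraction on every efficiently samplable distribution.
\end{abstract}

\section{Introduction}

This paper is about the work needed to get from a description of an auction to the payment that it charges. We first recall why the choice of description matters.

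\subsection{Background}

A seller offers $m$ items to one unit-demand buyer, whose vector of values $v\in[1,H]^m$ is drawn from a distribution $\D$. An auction is a menu of priced lotteries over the items. The best menu solves a linear program of size polynomial in the support of $\D$, and that support is usually exponential in $m$.

When the values are independent, item prices earn a constant fraction of the optimal revenue \cite{CHK,CMS}, and a $1-\eps$ fraction can be obtained in quasi-polynomial time \cite{KMSSW}. When they are correlated, short menus can be very poor \cite{BCKW,HN}. Dughmi, Han and Nisan \cite{DHN} showed that a cleverer notation does not help. They allow an arbitrary \emph{auction representation language}, meaning any map from strings to auctions. For each language they find a distribution on which all auctions of subexponential description length earn an $O(1/\log H)$ fraction of the optimum. A single price on all items already achieves that order.

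Their hard distribution is chosen at random and is itself exponentially complex. Some complexity is unavoidable here. As they point out, a language may describe an auction by listing the parameters of a distribution for which it is optimal. So, if only length is counted, simple distributions always have simple optimal auctions, and by \cite[Proposition 1.1]{DHN} nearly optimal ones can be learned from a number of samples polynomial in that length and in $H$. Brustle, Cai and Daskalakis \cite{BCD} later gave polynomial sample bounds for graphical models, also with many buyers.

\subsection{Our Setting}

The string ``the optimal auction for $\D$'' is short, but it is of little use to a buyer who wants to know what to pay. Many languages are more informative. One can give a circuit that maps bids to outcomes, or a convex program for the buyer to solve, or a circuit that generates an exponentially long menu. Our question is:

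\begin{quote}
\emph{If a language gives every simple distribution a short and good auction, how hard must it be to evaluate?}
\end{quote}

We use two notions of a simple distribution. The upper bound covers any distribution generated by a small circuit, which we call a \emph{sampler}. The lower bound needs only \emph{Markov chains}, in which the value of each item depends on the earlier items only through the value of the previous one, and the transition matrices are written out in full. The chain describes correlation between items, and the sale is static: the buyer knows all $m$ values and makes one choice.

Call a language \emph{$\alpha$-adequate} for one of these classes if every distribution of description size $s$ has an auction of description length $\poly(s)$ that earns an $\alpha$ fraction of the optimal revenue. The \emph{payment function} of a language maps a description and a valuation to the payment charged, rounded down to an integer. The language of single prices is $\Omega(1/\log H)$-adequate and has a trivial payment function.

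Earlier hardness results do not answer the question. For independent values, it is hard to implement an \emph{exactly} optimal auction \cite{DDT14,CDOPSY}. Polynomial-factor $\mathsf{NP}$-hardness is known for combinatorial valuations \cite{CDW,CW}, but on distributions of small support, for which the unit-demand problem is easy. One could also seek cryptographic hardness by making the distribution of \cite{DHN} pseudorandom, but its good menu would then still be generated by a small circuit.

\subsection{Our Results}

Our main result applies to every language and uses no unproved assumption.

\begin{theorem}\label{thm:lower}
Fix $0<\gamma<1$. If a language is $(\log H)^{\gamma-1}$-adequate for Markov chains, then every problem in $\PSPACE$ has polynomial-size circuits with gates for the payment function of that language.
\end{theorem}

For example, suppose that we only ask for a small circuit that generates the menu, and leave it to the buyer to search through the entries. The payment function is then in $\mathsf{FP}^{\mathsf{NP}}$, so such menus cannot beat the guarantee of a single price by a power of $\log H$ unless the polynomial hierarchy collapses. If the circuit may use counting gates, the same holds unless $\PSPACE\subseteq\mathsf{P}^{\#\mathsf{P}}/\mathsf{poly}$.

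Polynomial space is also enough, and it buys almost all of the revenue.

\begin{theorem}\label{thm:upper}
There is a language in which a sampler of size $s$, followed by $1/\eps$ in unary, describes a truthful auction that earns a $1-\eps$ fraction of the optimal revenue. Its lotteries, payments and expected revenue can be computed in polynomial space.
\end{theorem}

Together these determine when simple distributions have auctions that can be run efficiently.

\begin{corollary}\label{cor:circuits}
Fix $0<\gamma<1$. The following are equivalent.
\begin{enumerate}
\item $\PSPACE\subseteq\Ppoly$.
\item For every sampler of size $s$ and every $\eps>0$, a truthful auction computed by a circuit of size $\poly(s,1/\eps)$ earns a $1-\eps$ fraction of the optimal revenue.
\item For every Markov chain of size $s$, a truthful auction computed by a circuit of size $\poly(s)$ earns a $(\log H)^{\gamma-1}$ fraction of the optimal revenue.
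\end{enumerate}
\end{corollary}

The same construction applies to the problem of estimating the revenue.

\begin{theorem}\label{thm:value}
Fix $0<\gamma<1$. Given a Markov chain, it is $\PSPACE$-hard to approximate the optimal revenue within a factor $(\log H)^{1-\gamma}$, or within a factor $m^{1-\gamma}$.
\end{theorem}

The lower bounds have three steps. We first encode the interactive proof for $\PSPACE$ \cite{LFKN,Shamir,Shen} as the question of whether one distribution of vectors dominates another on all convex increasing functions. This leaves only an inverse-polynomial gap. We then arrange many copies of the two distributions on about $\log H$ scales of value. Under dominance the revenue telescopes to a constant, and otherwise the seller collects the gap again at each scale. Finally, a hybrid argument turns a good auction for one fixed Markov chain into a circuit for all instances of a given length.

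Several ingredients are borrowed. Convex dominance is central to the duality theory of \cite{DDT17}. Geometrically spaced scales and prices underlie the examples of \cite{BCKW,HN,DHN}. Interactive proofs were encoded as exponentially large linear programs in the study of no-signaling provers \cite{IKM}, and Ito \cite{Ito} solved those programs in polynomial space by a parallel algorithm. Our upper bound follows that plan, using multiplicative weights \cite{AHK} and the price discount attributed to Nisan (see \cite{BBHM,HN25}).

Two problems remain open. Our hard instances have $\log H=m^{\Theta(1)}$. This is within the range of the lower bound of \cite{DHN}, and values have polynomially many bits, but we prove nothing for $H$ constant or polynomial in $m$. We do not know whether $\PSPACE$-hardness holds there. Our amplification also relies on unit demand, and we do not know the right factor for an additive buyer.

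\section{Preliminaries}

\subsection{The Model}

Let $\Delta_m=\{x\in\mathbb{R}_+^m:\sum_j x_j\le1\}$. A lottery $x\in\Delta_m$ is \emph{full} if its entries sum to $1$. An \emph{auction} $M$ assigns a lottery $x(v)$ and a payment $p(v)\ge0$ to each valuation in some set $V$, so that
\[
x(v)\cdot v-p(v)\ \ge\ \max\{0,\ x(v')\cdot v-p(v')\}\qquad\text{for all }v,v'\in V.
\]
To use $M$ on $\D$ we require only that $V$ contain the support of $\D$. A finite menu of pairs $(x,p)$, always including the null entry $(0,0)$, defines an auction on all valuations: the buyer takes a best entry, and ties go to the higher price. We write $\Rev(M,\D)=\Ex_{v\sim\D}\,p(v)$ and $\Rev(\D)=\sup_M\Rev(M,\D)$. The symbol $\log$ denotes the logarithm to base $2$.

Let $\D$ be supported on $[1,H]^m$, and let $R\ge1$ be the best revenue from a single price on all items. Then $\Pr[\|v\|_\infty\ge t]\le R/t$, and integration gives
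\begin{equation}\label{eq:single}
\Ex\|v\|_\infty\ \le\ (1+\ln H)R\ \le\ (1+\ln H)\Rev(\D).
\end{equation}

\subsection{Distributions and Languages}

Values and probabilities have finite binary expansions, which are written out in full. A sampler is a Boolean circuit that maps uniform bits to a valuation. A Markov chain is given by the possible values of each item, the distribution of $v(1)$, and $m-1$ transition matrices. Both descriptions include the bound $H\ge2$, so $m$ and $\log H$ are at most the size $s$. A Markov chain has a sampler of polynomial size.

A language is any map from strings to auctions. Its payment function returns $0$ on valuations outside the domain of the auction. A circuit that computes an auction reads valuations at the precision used by the distribution.

We need one cited result on average-case hardness. It follows by applying the locally list-decodable code of Sudan, Trevisan and Vadhan \cite{STV} to a truth table; see \cite{TV} for the application to polynomial space.

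\begin{fact}\label{fact:stv}
For every $A\in\PSPACE$ there are Boolean functions $F_{n,R}$ on $\poly(n,\log R)$ bits, uniformly computable in space $\poly(n,\log R)$, with the following property. If a function $\tilde F$ agrees with $F_{n,R}$ on at least a $\frac12+\frac1R$ fraction of inputs, then a circuit of size $\poly(n,R)$ with $\tilde F$-gates decides $A$ on all inputs of length $n$.
\end{fact}

\section{Construction of a Polynomial-Space Language}

Index the buyer's types by the $N\le2^s$ inputs of the sampler. Type $i$ has valuation $v_i$ and top value $h_i=\|v_i\|_\infty$. Let $W=\avg_i h_i\ge1$.

An \emph{assignment} $A$ gives each type a lottery $x_i$ and a price $0\le p_i\le x_i\cdot v_i$. It need not be truthful. Put $a_{ij}(A)=\max\{0,x_j\cdot v_i-p_j\}\in[0,h_i]$, and define the penalized revenue
\[
\Phi(A)=\avg_i\Big[p_i-\frac1\eps\big(\max_j a_{ij}(A)-a_{ii}(A)\big)\Big].
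\]
The following is the usual discounting argument.

\begin{lemma}\label{lem:discount}
The menu with entries $(x_j,(1-\eps)p_j)$ earns at least $(1-\eps)\Phi(A)$.
\end{lemma}

\begin{proof}
Suppose that type $i$ chooses $(x,(1-\eps)p)$, possibly the null entry. Comparing with its own entry gives $x\cdot v_i-p+\eps p\ge a_{ii}+\eps p_i$. Also $x\cdot v_i-p\le\max_j a_{ij}$. Hence $p\ge p_i-(\max_j a_{ij}-a_{ii})/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We obtain a $1-2\eps$ fraction, which suffices after rescaling $\eps$. Let $\delta$ be the largest power of two not exceeding $\eps^2/(6(1+s))$, and let $\xi$ be the largest power of two not exceeding $\delta/(2mH)$. A \emph{grid assignment} is one in which all numbers are multiples of $\xi$.

Take an optimal auction. Round each $x_i$ down to a grid lottery $x_i'$, and replace $p_i$ by $\min\{p_i,x_i'\cdot v_i\}$, rounded down. Each price and each $a_{ij}$ changes by at most $\delta$. So some grid assignment $A^*$ has $\Phi(A^*)\ge\Rev(\D)-3\delta/\eps$.

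Given a probability distribution $\lambda_i$ on types for each $i$, define $\Phi(A,\lambda)$ by replacing $\max_j a_{ij}$ with $\sum_j\lambda_i(j)a_{ij}$. Then $\Phi(A,\lambda)\ge\Phi(A)$. Moreover, $\Phi(A,\lambda)$ is a sum over $j$ of terms that depend only on $(x_j,p_j)$, so it can be maximized one entry at a time. Let $T=\lceil s/\delta^2\rceil$.

\medskip
\noindent{\bf The Auction Described by a Sampler}
\begin{enumerate}
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\lambda_i^t(j)$ be proportional to $\prod_{t'<t}\big(1+\delta a_{ij}(A^{t'})/h_i\big)$. Truncate its binary expansion, with error at most $\delta/(NH)$, to get $\tilde\lambda_i^t(j)$.
\item Let $A^t$ maximize $\Phi(\cdot,\tilde\lambda^t)$ over grid assignments, with ties broken lexicographically in each entry.
\end{enumerate}
\item Let $\bar A=\avg_t A^t$, and offer the menu of Lemma \ref{lem:discount} for $\bar A$.
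\end{enumerate}

Truncation raises $\Phi(\cdot,\lambda^t)$ by an amount in $[0,\delta/\eps]$. Comparison with $A^*$ therefore gives $\Phi(A^t,\lambda^t)\ge\Rev(\D)-4\delta/\eps$. The multiplicative weights bound \cite{AHK} gives, for every $i$,
\[
\max_j\avg_t a_{ij}(A^t)\ \le\ \avg_t\sum_j\lambda_i^t(j)a_{ij}(A^t)+\Big(\delta+\frac{\ln N}{\delta T}\Big)h_i ,
\]
and the last term is at most $2\delta h_i$. On the convex set of assignments, $a_{ij}$ is convex, while $a_{ii}$ and $p_i$ are linear. Using \eqref{eq:single}, we conclude that
\[
\Phi(\bar A)\ \ge\ \avg_t\Phi(A^t,\lambda^t)-\frac{2\delta W}{\eps}\ \ge\ \Rev(\D)-\frac{6\delta W}{\eps}\ \ge\ (1-\eps)\Rev(\D).
\]
Lemma \ref{lem:discount} now gives the revenue bound.

It remains to bound the space. To compute entry $j$ of $A^t$, loop over the candidate grid entries and over all $i$. Recompute $\tilde\lambda_i^t(j)$ whenever it is needed, by recursive calls for entries of earlier assignments. For fixed $i$ and $t$, the unnormalized weights have a common denominator of polynomial length, so they can be summed exactly. The recursion has depth $T$, and each call stores $\poly(s,1/\eps)$ bits. One more loop finds the best menu entry for a given valuation, and another computes the expected revenue.
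\end{proof}

\section{Lower Bound for Evaluation Complexity}

\subsection{From Formulas to Dominance}\label{sec:gadget}

\begin{definition}
For distributions $P,Q$ on $[0,1]^d$, write $P\preceq Q$ if $\Ex_P\,U\le\Ex_Q\,U$ for every convex, coordinatewise nondecreasing function $U$ on $[0,1]^d$.
\end{definition}

Let $\varphi(\tau)$ be a prenex quantified Boolean formula with free variables $\tau\in\{0,1\}^e$, where $e=0$ is allowed. We call $\tau$ a \emph{tag}. We will construct distributions $P_\tau$ and $Q_\tau$ such that $P_\tau\preceq Q_\tau$ when $\varphi(\tau)$ is true, and such that lotteries witness the failure of dominance when many tags are false.

We start with Shen's arithmetization \cite{Shen}, arranged so that all degrees are constant. Write $w[j\gets t]$ for the vector $w$ with coordinate $j$ replaced by $t$.

\begin{lemma}\label{lem:arith}
From $\varphi$ one can compute in polynomial time integers $n$ and $k$, a field $\F$ of characteristic two and size $q\in[6k,12k)$, indices $j_1,\dots,j_k\in\{e+1,\dots,n\}$, and rules $G_1,\dots,G_k$, for which the following holds. There are functions $f_0,\dots,f_k$ from $\Omega=\{0,1\}^e\times\F^{n-e}$ to $\F$ such that:
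\begin{enumerate}
\item $f_k\equiv1$, and $f_0(w)\in\{0,1\}$ is the truth value of $\varphi(w_1,\dots,w_e)$.
\item For $i\ge1$, the function $g_{i,w}(t)=f_i(w[j_i\gets t])$ is a polynomial of degree at most $3$, and $f_{i-1}(w)=G_i(w,g_{i,w})$.
\item $G_i(w,g)$ is computable in polynomial time and reads at most four fixed coordinates of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
By adding innermost existential variables, we may assume that the matrix is a CNF with at most three literals per clause and at most three occurrences of each variable. For the latter, replace the occurrences by fresh copies and tie the copies to the original by a cycle of implications. We may also assume that there is a bound variable.

We build the sequence backwards from the constant $1$. First multiply by the clauses one at a time. This is the rule $G(w,g)=C(w)g(w_j)$, where $j$ is any bound variable and $C=1-\prod_{\ell}(1-\ell)$, the product ranging over the literals of the clause. All degrees remain at most $3$.

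Then treat the quantifiers from the innermost outwards. Before each one, linearize every bound variable $j$ by the rule $(1-w_j)g(0)+w_jg(1)$. This preserves the values on Boolean points and raises no degree. Then eliminate the quantified variable, by the rule $g(0)g(1)$ for $\forall$ and $1-(1-g(0))(1-g(1))$ for $\exists$. Each bound variable now has degree at most $2$. The final function depends only on the tag and equals the truth value. The number of steps $k$ does not depend on the field, so $q$ can be chosen last.
\end{proof}

\paragraph{Nodes.}
A \emph{claim} is a triple $(i,w,a)$ with $0\le i\le k$, $w\in\Omega$ and $a\in\F$. It is \emph{correct} if $a=f_i(w)$. A \emph{message} is a triple $\langle i,w,g\rangle$ with $1\le i\le k$, $w\in\Omega$ and $g$ a polynomial of degree at most $3$. It is correct if $g=g_{i,w}$. Claims and messages are called \emph{nodes}. Each point $w$ carries only polynomially many nodes, so we can give mass to all of them without knowing which are correct.

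\paragraph{Vectors.}
There are items $\pos(j,t)$, $\clm(i,a)$ and $\msg(i,g,t)$, for all $j\le n$, all $a,t\in\F$, and all $i,g$ as above. Two more items, $\top$ and $\bot$, have entries $1$ and $0$ respectively in every vector. Let $d=\poly(|\varphi|)$ be the number of items. Each node $\nu$ has two vectors $\lo(\nu),\hi(\nu)\in[0,1]^d$, whose unlisted entries are zero.
\begin{itemize}
\item For a claim $(i,w,a)$, the vector $\lo$ is $1$ on $\clm(i,a)$ and on $\pos(j,w_j)$ for every $j$. The vector $\hi$ has these entries and, if $i\ge1$, is also $1$ on $\msg(i,g,w_{j_i})$ for every $g$ with $g(w_{j_i})=a$.
\item For a message $\langle i,w,g\rangle$, the vector $\lo$ is $1/q$ on $\msg(i,g,t)$ for every $t$, and is $1$ on $\pos(j,w_j)$ for every $j\ne j_i$. The vector $\hi$ has these entries and is also $1$ on $\pos(j_i,w_{j_i})$ and on $\clm(i-1,G_i(w,g))$.
\end{itemize}
The definitions give three coordinatewise inequalities:
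\begin{align}
\lo(\nu)&\le\hi(\nu),\label{eq:stay}\\
\lo(i-1,w,G_i(w,g))&\le\hi\langle i,w,g\rangle,\label{eq:prove}\\
\lo\langle i,w,g\rangle&\le\avg_{t\in\F}\ \hi(i,w[j_i\gets t],g(t)).\label{eq:coin}
\end{align}
They correspond to staying in place, to a move of the prover, and to a coin toss of the verifier.

\paragraph{Distributions.}
Make a list of \emph{slots}: one for each pair $(i,a)$, one for each pair $(i,g)$, one \emph{extra} slot, and enough \emph{empty} slots to bring the total $Z$ to the next power of two. Given a tag $\tau$, draw a uniform slot and a uniform point $w\in\Omega$ with tag $\tau$. An ordinary slot and $w$ determine a node $\nu$; then $P_\tau$ outputs $\lo(\nu)$ and $Q_\tau$ outputs $\hi(\nu)$. On the extra slot, $P_\tau$ outputs $\lo(0,w,1)$ and $Q_\tau$ outputs $\hi(k,w,1)$. On an empty slot, both output the vector that is zero except at $\top$. Let $P$ and $Q$ be the mixtures over a uniform tag.

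\begin{lemma}\label{lem:true}
If $\varphi(\tau)$ is true, then $P_\tau\preceq Q_\tau$.
\end{lemma}

\begin{proof}
Let $U$ be convex and nondecreasing, and let $w$ be uniform with tag $\tau$. Write $\alpha_i(w)$ for the correct claim and $\beta_i(w)$ for the correct message of index $i$ at $w$. For $1\le i\le k$,
\[
\Ex\,U(\lo\alpha_{i-1}(w))\le\Ex\,U(\hi\beta_i(w)),\qquad
\Ex\,U(\lo\beta_i(w))\le\Ex\,U(\hi\alpha_i(w)).
\]
The first inequality follows from \eqref{eq:prove}. The second follows from \eqref{eq:coin} and convexity, because $w[j_i\gets t]$ has the same distribution as $w$.

Since $\varphi(\tau)$ is true, the extra slot gives $P_\tau$ a second copy of $\alpha_0$. It always gives $Q_\tau$ a second copy of $\alpha_k$. Add the $2k$ inequalities above. The nodes not yet accounted for are the same on both sides: all incorrect nodes, one copy of $\alpha_0$, and one copy of $\alpha_k$. Apply \eqref{eq:stay} to these and divide by $Z$.
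\end{proof}

For a finite set $K$ of lotteries, write $h_K(y)=\max_{x\in K}x\cdot y$. Put $B=2n+q$.

\begin{lemma}\label{lem:false}
If $\varphi(\tau)$ is false for at least half of the tags, then some finite set $K$ of full lotteries satisfies $\Ex_P\,h_K-\Ex_Q\,h_K\ge1/(4BZ)$.
\end{lemma}

\begin{proof}
Let $c_i=(1-3/q)^{k-i}\in[\frac12,1]$. Define a potential $\pi$ to be $0$ on correct nodes, $c_i$ on incorrect claims of index $i$, and $c_{i-1}$ on incorrect messages of index $i$. For each incorrect node $\nu$ we give an affine function $\ell_\nu$ with
\begin{equation}\label{eq:affine}
\ell_\nu(\lo\nu)=\pi(\nu),\qquad \ell_\nu(\hi\nu')\le\pi(\nu')\quad\text{for every node }\nu'.
\end{equation}

For an incorrect claim $\nu=(i,w,a)$, take
\[
\ell_\nu(y)=c_i\Big(y_{\clm(i,a)}-\sum_j\big(1-y_{\pos(j,w_j)}\big)\Big).
\]
This equals $c_i$ at $\lo\nu$ and never exceeds $c_i$ on $[0,1]^d$. It is positive at $\hi\nu'$ only if $\nu'=\nu$, or if $\nu'=\langle i+1,w,g\rangle$ with $G_{i+1}(w,g)=a$. Such a message is incorrect, since the correct message yields $f_i(w)\ne a$. In both cases $\pi(\nu')=c_i$.

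For an incorrect message $\nu=\langle i,w,g\rangle$, the polynomials $g$ and $g_{i,w}$ agree in at most three points. Choose a set $J$ of exactly $q-3$ points where they differ, and take
\[
\ell_\nu(y)=c_i\Big(\sum_{t\in J}y_{\msg(i,g,t)}-\sum_{j\ne j_i}\big(1-y_{\pos(j,w_j)}\big)\Big).
\]
This equals $c_i(1-3/q)=c_{i-1}$ at $\lo\nu$. At any vector $\hi\nu'$ the first sum is at most $1$. So a positive value requires that the point of $\nu'$ be $w[j_i\gets t]$ for some $t$, and there are then two possibilities. Either $\nu'$ is the message $\langle i,w[j_i\gets t],g\rangle$, which is incorrect and gives the value $c_{i-1}$. Or $\nu'$ is the claim $(i,w[j_i\gets t],g(t))$ with $t\in J$, which is incorrect and gives the value $c_i$. This proves \eqref{eq:affine}.

Let $\Psi$ be the maximum of the zero function and all the $\ell_\nu$. Then $\Psi(\lo\nu)\ge\pi(\nu)\ge\Psi(\hi\nu)$ for every node. Hence each ordinary slot contributes a nonnegative amount to $\Ex_P\Psi-\Ex_Q\Psi$, and the empty slots cancel. In the extra slot, $(k,w,1)$ is always correct, while $(0,w,1)$ is incorrect with probability at least $\frac12$. Therefore
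\[
\Ex_P\Psi-\Ex_Q\Psi\ \ge\ \frac{c_0}{2Z}\ \ge\ \frac1{4Z}.
\]

Each affine function $\ell$ in this maximum has a constant term in $[-n,0]$ and nonnegative coefficients of sum at most $n+q$. On our vectors, $(\ell+n)/B$ is thus the value of a full lottery: place the constant term on $\top$ and the unused probability on $\bot$. These lotteries form a set $K$ with $h_K=(\Psi+n)/B$.
\end{proof}

\subsection{From Dominance to Revenue}\label{sec:amplify}

Fix a rational $0<\mu\le1/(4BZ)$ and an integer $L\ge2$, and set $r=\lceil8\mu^{-2}\ln(2L)\rceil$. We use $L$ \emph{blocks}, each consisting of $r$ \emph{copies} of the $d$ items above, so $m=Lrd$. A valuation is drawn as follows.
\begin{enumerate}
\item Draw a \emph{level} $z\in\{1,\dots,L\}$, with probability $\rho_z=2^{-z}$ for $z<L$ and $\rho_L=2^{1-L}$.
\item Draw $y\in[0,1]^m$ by filling the copies independently, each with its own tag. Use $Q$ in the blocks $b<z$ and $P$ in the blocks $b\ge z$.
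\item Put $v^\circ=2^{z-1}(\one+y)$. Output $v=v^\circ+\eta$, where $\eta\in[0,\mu/8]^m$ is the perturbation defined in the next lemma.
\end{enumerate}
Call the resulting distribution $\D$. Its values lie in $[1,H]$ for $H=2^{L+1}$.

\begin{lemma}\label{lem:markov}
One can define $\eta$, as an efficiently computable function of the random choices above, so that $\D$ is a Markov chain. Its description can be computed in time $\poly(|\varphi|,L,1/\mu)$.
\end{lemma}

\begin{proof}
List the items copy by copy, keeping the items $\pos(j,\cdot)$ consecutive for each $j$. Within a copy, the entries outside the $\pos$ items depend only on the slot and on $w_I$, where $I$ is a set of at most four coordinates determined by the slot. Let the \emph{state} at an item consist of $z$, the current slot, $w_I$, and also $w_j$ if the item is $\pos(j,\cdot)$.

The states form a Markov chain. On entering a copy we draw its slot and $w_I$, and on entering the group $\pos(j,\cdot)$ with $j\notin I$ we draw $w_j$. There are $S=L\cdot\poly(|\varphi|)$ states, and all transition probabilities are dyadic. At each item, the state determines the entry of $v^\circ$.

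Number the states $0,\dots,S-1$. Let $\eta$ at an item be its state number times the largest power of two not exceeding $\mu/(8S)$. The entries of $v^\circ$ are multiples of $1/q$, and $\mu/8<1/q$. So at each item the value and the state determine each other, and the values form a Markov chain as well.
\end{proof}

If some tag is true, let $\D^*$ be the distribution obtained by the same procedure, except that every tag is drawn uniformly from the true tags. Its support is contained in that of $\D$. It need not be efficiently samplable.

\begin{lemma}\label{lem:low}
$\Rev(\D^*)\le4$.
\end{lemma}

\begin{proof}
Given an auction, define $U(v)=\max\{0,\sup_{v'\in V}(x(v')\cdot v-p(v'))\}$ for all $v\in\mathbb{R}_+^m$. This function is convex, nondecreasing and $1$-Lipschitz in the $\ell_\infty$ norm, and $U(0)=0$. For $v\in V$ it equals the buyer's utility, so
\[
U(2v)\ \ge\ 2x(v)\cdot v-p(v)\ =\ 2U(v)+p(v).
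\]
It follows that $p(v)\le U(2v^\circ)-2U(v^\circ)+\mu/4$.

For $1\le z\le L+1$, let $Y_z$ be the distribution of $y$ at level $z$ when all tags are true; in $Y_{L+1}$ every block is of the $Q$ kind. Put $A_z=\Ex_{y\sim Y_z}U(2^{z-1}(\one+y))$. The distributions $Y_z$ and $Y_{z+1}$ differ only in block $z$. Dominance is preserved by mixing over tags, so we may apply Lemma \ref{lem:true} to the independent copies in that block, one at a time. This gives $\Ex_{y\sim Y_z}U(2^z(\one+y))\le A_{z+1}$. Hence
\[
\sum_{z=1}^L2^{-z}\,\Ex[p(v)\mid z]\ \le\ \sum_{z=1}^L2^{-z}(A_{z+1}-2A_z)+\frac\mu4\ =\ 2^{-L}A_{L+1}-A_1+\frac\mu4\ \le\ 2+\frac\mu4 ,
\]
since $A_{L+1}\le2^{L+1}$. Level $L$ has a further probability $2^{-L}$, which contributes at most $1+\mu/8$.
\end{proof}

\begin{lemma}\label{lem:high}
If $\varphi(\tau)$ is false for at least half of the tags, then $\Rev(\D)\ge\mu L/16$.
\end{lemma}

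\begin{proof}
Take $K$ from Lemma \ref{lem:false}, and let $\theta=\Ex_Q\,h_K+\mu/4\in[0,1]$. Offer for free the lottery that puts probability $\theta$ on one of the $\top$ items and $1-\theta$ on one of the $\bot$ items. It satisfies $x\cdot y=\theta$ for every $y$ that can be drawn. For each block $b$, offer at price $2^b\mu/8$ every lottery formed by choosing a member of $K$ in each of the $r$ copies and averaging. The largest value of $x\cdot y$ among the lotteries of block $b$ is the average of $h_K$ over its copies. Call this number $\bar h_b$.

Call a buyer of level $z$ \emph{typical} if $\bar h_b\le\theta$ for all $b<z$ and $\bar h_z\ge\theta+\mu/2$. Each of these conditions can fail only through a one-sided deviation of $\mu/4$ from the mean. By Hoeffding's inequality this has probability at most $\exp(-r\mu^2/8)\le1/(2L)$. So at every level the buyer is typical with probability at least $\frac12$.

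Consider a typical buyer, first with the unperturbed valuation $v^\circ$. All the offered lotteries are full, so $x\cdot v^\circ=2^{z-1}(1+x\cdot y)$. The free entry is at least as good as the null entry and as every entry of a block $b<z$. The best entry of block $z$ beats the free entry by at least
\[
2^{z-1}\mu/2-2^z\mu/8\ \ge\ \mu/4.
\]
The perturbation raises each utility by an amount in $[0,\mu/8]$. The buyer therefore purchases from a block $b\ge z$ and pays at least $2^z\mu/8$. The revenue is at least $\sum_{z=1}^L2^{-z}\cdot\frac12\cdot2^z\mu/8=\mu L/16$.
\end{proof}

\noindent{\bf Comment:} The $r$ copies matter. With one copy per block, a buyer of high level would usually find a cheap earlier block that happened to suit him. Averaging makes these fluctuations smaller than the gap $\mu$.

\subsection{The Lower Bound}

\begin{theorem}[Theorem \ref{thm:lower}, restated]\label{thm:lower2}
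Suppose that a language is $(\log H)^{\gamma-1}$-adequate for Markov chains, where $0<\gamma<1$. Then every $A\in\PSPACE$ has polynomial-size circuits with gates for its payment function. All such gates in one circuit use the same description.
\end{theorem}

\begin{proof}
Let $\ell$ be a large input length, and take the functions $F_{\ell,R}$ of Fact \ref{fact:stv}. For every $R\le2^\ell$, the standard encoding of polynomial space \cite{SM} gives a quantified formula $\varphi(u,b)$ that is true exactly when $F_{\ell,R}(u)=b$. Its size is bounded by a polynomial in $\ell$ that does not depend on $R$. We can thus fix $\mu=1/\poly(\ell)$ with $\mu\le1/(4BZ)$ for all these formulas. Now set
\[
L=\big\lceil(224/\mu)^{1/\gamma}\big\rceil,\qquad R=L^2r,\qquad F=F_{\ell,R}.
\]
Here $R$ is polynomial in $\ell$, so $R\le2^\ell$ for large $\ell$.

Construct $\D$ and $\D^*$ from $\varphi$. Exactly half of the tags $(u,b)$ are false. Also $\log H\le2L$. By Lemmas \ref{lem:markov} and \ref{lem:high} and adequacy, a string of length $\poly(\ell)$ describes an auction $M$ with
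\[
\Rev(M,\D)\ \ge\ (2L)^{\gamma-1}\mu L/16\ \ge\ \mu L^\gamma/32\ \ge\ 7.
\]
The rounded payment $\lfloor p(v)\rfloor$ therefore has expectation at least $6$ under $\D$. By Lemma \ref{lem:low}, it has expectation at most $4$ under $\D^*$.

Some level $z$ accounts for at least $2/L$ of this difference. Since $\rho_z\le2^{1-z}$, the two expectations of $2^{-z}\lfloor p(v)\rfloor$, conditioned on that level, differ by at least $1/L$. At that level $\lfloor p(v)\rfloor\le2^z$. So $2^{-z}\lfloor p(v)\rfloor$ is the acceptance probability of the following test: draw a uniform integer in $\{1,\dots,2^z\}$, and accept if it is at most $\lfloor p(v)\rfloor$.

The two conditional distributions differ only in their $Lr$ independent tags. These are uniform pairs $(u,b)$ under $\D$, and pairs $(u,F(u))$ with uniform $u$ under $\D^*$. Following Yao's hybrid argument \cite{Yao}, switch the tags one at a time. Some switch lowers the acceptance probability by at least $1/(L^2r)=1/R$. By averaging, we can fix all the other tags and all the remaining random choices without reducing this difference. We obtain a polynomial-size circuit $C(u,b)$, with one payment gate, such that
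\[
\Ex_{u,b}\,C(u,b)-\Ex_u\,C(u,F(u))\ \ge\ 1/R.
\]
Equivalently, $\Ex_u[C(u,1-F(u))-C(u,F(u))]\ge2/R$. For a uniform bit $b$,
\[
\Pr_{u,b}\big[b\oplus C(u,b)=F(u)\big]=\tfrac12\big(1-\Ex_u\,C(u,F(u))\big)+\tfrac12\,\Ex_u\,C(u,1-F(u))\ \ge\ \tfrac12+\tfrac1R .
\]
Fix the better value of $b$, and apply Fact \ref{fact:stv} to $\tilde F(u)=b\oplus C(u,b)$. The result is a circuit of size $\poly(\ell)$ that decides $A$ on every input of length $\ell$.
\end{proof}

\section{Computational Complexity}

It remains to derive the two statements that do not refer to a language.

\begin{proof}[Proof of Corollary \ref{cor:circuits}]
Suppose that $\PSPACE\subseteq\Ppoly$. Each bit of the lottery and payment in Theorem \ref{thm:upper} is a polynomial-space function of the description and the valuation, and there are polynomially many bits. So they are computed by a polynomial-size circuit, into which we wire the description. This proves that (1) implies (2).

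Markov chains have polynomial-size samplers, so (2) with a sufficiently small constant $\eps$ gives (3) whenever $H\ge3$. As usual, the guarantee $(\log H)^{\gamma-1}$ is read asymptotically, and is imposed only for $H\ge3$; the hard instances above have $H\ge8$.

Finally, assume (3). Consider the language that maps each circuit computing a truthful auction to that auction, and every other string to the null auction. It is adequate. In the circuits of Theorem \ref{thm:lower2}, replace each payment gate by the auction circuit to which it refers. This gives (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Deciding a closed quantified formula $\varphi$ is $\PSPACE$-complete \cite{SM}. Apply Section \ref{sec:amplify} with $e=0$ and $\mu=1/(4BZ)$. If $\varphi$ is true, then $\D=\D^*$, and $\Rev(\D)\le4$ by Lemma \ref{lem:low}. If $\varphi$ is false, then $\Rev(\D)\ge\mu L/16$ by Lemma \ref{lem:high}.

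The ratio between these bounds is $\mu L/64$, while $m=O(d\mu^{-2}L\log L)$. Both $d$ and $1/\mu$ are polynomial in $|\varphi|$ and independent of $L$. Taking $L$ to be a sufficiently large polynomial in $|\varphi|$ therefore makes the ratio exceed $m^{1-\gamma}$, which is at least $(\log H)^{1-\gamma}$. The reduction runs in polynomial time by Lemma \ref{lem:markov}.
\end{proof}

\end{document}
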